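# Failure-Aware Placement with an Exact Failure Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A job with $N$ identical tasks is placed in a capacitated tree of failure domains. Domains fail independently, a failed domain takes down everything below it, and the job has an outage if it loses more than $F$ tasks. Let OPT be the least possible outage probability. For a constant number $L$ of levels, Korupolu and Rajaraman come within an additive $\varepsilon$ of OPT by letting the job lose $(L+\varepsilon)F$ tasks. They ask whether the dependence on $L$ can be removed.

We give approximation schemes for trees of any depth that do not relax $F$ at all. For fixed $\varepsilon>0$, they run in time polynomial in $N$ and the size of the instance. For arbitrary failure probabilities, the outage probability is at most $K_\varepsilon\,\mathrm{OPT}^{1-\varepsilon}$, where $K_\varepsilon$ is a constant. If every machine is available with probability at least a fixed $\gamma>0$, it is at most $(1+\varepsilon)\mathrm{OPT}^{1-\varepsilon}\le \mathrm{OPT}+2\varepsilon$. Unless P = NP, the power $1-\varepsilon$ cannot be raised to $1$, even for one level.

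The main tool is a theorem on the number of survivors in an arbitrary tree. The Chernoff bound becomes tight, up to a constant factor and a power $1-\varepsilon$, once its parameter may depend on the output of a tree automaton with $O_\varepsilon(1)$ states.

## 1. Introduction

Machines in a data center share racks, switches and power supplies, and therefore fail in groups [5]. A scheduler must decide how far to spread a job over these groups, given that the reliable ones have limited room. Korupolu and Rajaraman [8] formalized this as the *failure-aware placement* problem and gave approximation algorithms for it.

Two features of availability requirements are not captured by their guarantee. First, the number of tolerable losses is rigid. A quorum system or an erasure code that tolerates $F$ losses does not tolerate $F+1$, and a bound of $(L+\varepsilon)F$ is vacuous once $F\ge N/L$. Second, outages are meant to be rare. An additive error $\varepsilon$ does not distinguish two placements whose outage probabilities are both below $\varepsilon$.

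This paper addresses both points. We keep $F$, $N$ and all capacities exact, and we approximate the logarithm of the outage probability, that is, the number of "nines" of availability.

### 1.1 Problem Setup

A *hierarchy* is a rooted tree $T$ with $n$ nodes whose leaves are machines. Node $v$ has capacity $C_v$. A *placement* $P$ assigns $N$ indivisible tasks to machines so that the number $P(v)$ of tasks in the subtree of $v$ is at most $C_v$. We assume that a placement exists. A node counts among its own ancestors, and a task *survives* if no ancestor of its machine fails.

Throughout, *polynomial time* means polynomial in $N$ and the binary length of the other data. In other words, $N$ is given in unary.

### 1.2 Overview of results and techniques

**Probabilistic failures.** We use the problem names of [8].

**Definition 1.** In HierProbFAP, each node $v$ fails independently with rational probability $p_v$. The goal is to minimize $\mathrm{Fail}(P)$, the probability that more than $F$ tasks are lost. The minimum is OPT. The hierarchy has *availability at least $\gamma$* if, for every machine, the probability that none of its ancestors fails is at least $\gamma$. ProbFAP is the single-level case.

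**Theorem 1.** *Fix $\varepsilon,\gamma\in(0,1)$. There are deterministic polynomial-time algorithms for HierProbFAP, on hierarchies of any depth, that return a placement $P$ with*

*(a) $\mathrm{Fail}(P)\le K_\varepsilon\,\mathrm{OPT}^{1-\varepsilon}$ on every instance, where $K_\varepsilon$ depends only on $\varepsilon$;*

*(b) $\mathrm{Fail}(P)\le(1+\varepsilon)\,\mathrm{OPT}^{1-\varepsilon}$ on every instance of availability at least $\gamma$. (Sections 3–5)*

The bound in (b) is at most $\mathrm{OPT}+2\varepsilon$. So, under the availability assumption, the factor $L+\varepsilon$ of [8] can be replaced by $1$. When $\mathrm{OPT}\le1/2$, part (b) also attains a $1-3\varepsilon$ fraction of the optimal number of nines.

Theorem 1 does not formally contain the result of [8], whose additive guarantee needs no availability assumption and allows $N$ in binary. Our constants, including the degree of the running time, are very large. The theorem concerns what is possible in polynomial time and does not give a practical scheduler.

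**Adversarial failures.** For integral placements in hierarchies, [8] bounds the expected loss against an adversary who does not see the placement. Our adversary sees it.

**Definition 2.** In HierRobustFAP, nodes have nonnegative integer weights $w_v$, and an adversary fails any set of nodes of total weight at most a budget $W\ge1$. Let $F^*(W)$ be the least worst-case loss of a placement. RobustFAP is the single-level case.

**Theorem 2.** *For fixed $\varepsilon\in(0,1)$ and any hierarchy, one can find in polynomial time a placement that loses at most $F^*(W)$ tasks to every attack of weight at most $(1-\varepsilon)W$. (Section 6)*

**Online arrivals.** Sequences of jobs with different task sizes are another open direction in [8]. Let job $i$ have $N_i$ tasks of size $s_i$, a failure bound $F_i$, and a target outage probability $\rho_i$. Jobs do not depart.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Suppose that all jobs can be placed together within the capacities while meeting their targets. Then a polynomial-time online algorithm places each job $i$ so that it loses more than $F_i$ tasks with probability at most $K_\varepsilon\rho_i^{1-\varepsilon}$, and puts load at most $C_v\log_{3/2}(2n)$ under each node $v$. (Section 6)*

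**Hardness.** When $F$ is exact, the remaining relaxations in Theorems 1 and 2 cannot be dropped.

**Theorem 4.** *RobustFAP is strongly NP-hard. Unless P = NP, no polynomial-time algorithm for ProbFAP guarantees $\mathrm{Fail}(P)\le 2^n\,\mathrm{OPT}$, and no algorithm achieves the bound of Theorem 1(b) in time polynomial also in $1/\varepsilon$. Both statements on ProbFAP hold for availability at least $1/2$. (Section 2)*

**Techniques.** Let $S$ be the number of survivors and $t=N-F-1$. The transforms $\mathbb E e^{-\lambda S}$ compose along the tree without any rounding of task counts, so a dynamic program can track a constant number of them. However, the Chernoff bound $\mathbb E e^{\lambda(t-S)}$ can be far above $\Pr[S\le t]$, since a rare failure of a large domain may dominate it.

We let $\lambda$ depend on the outcome, through an automaton that reads the failures from the leaves up. Two structure theorems show that constantly many states suffice, one for rare outages and one for frequent outages. The algorithm searches over placements and automata together.

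Section 2 proves hardness. Section 3 states the structure theorems and derives Theorem 1, and Sections 4 and 5 prove them. Section 6 gives the two applications, and Section 7 lists open problems.

### 1.3 Related work

**Placement in hierarchies.** The closest work is [8], which applies the Poisson approximation of Li and Yuan [10] to each level. It also shows that RobustFAP is co-NP-hard and has a PTAS for the number of lost tasks. Mills, Chandrasekaran and Mittal [12] solve hierarchical replica placement exactly for a lexicographic objective that involves no probabilities.

**Exact thresholds.** Daskalakis et al. [2] give an additive scheme with an exact threshold for fractional, uncapacitated allocation to independent nodes. Like Theorem 1(b), it assumes that survival probabilities are bounded below. De [3] keeps the capacity exact in stochastic knapsack for several classes of independent items. The use of anti-concentration to protect an exact threshold comes from these papers, and [3] also uses the Kolmogorov–Rogozin inequality.

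**Transforms and automata.** Kleinberg, Rabani and Tardos [7] use moment generating functions to pack independent items, and consider relaxing an overflow probability $p$ to $p^{1-\varepsilon}$. Matching a constant number of transforms by dynamic programming is the method of Li and Deshpande [9]. Meka and Zuckerman [11] approximate halfspaces by branching programs of polynomial width, of which our automata are a constant-width analogue on trees. Lemma 4 is a sprinkling argument of the kind used in percolation, and Lemma 5 uses Cramér's change of measure [4]. Theorem 3 uses the exponential prices of Aspnes et al. [1].

## 2. Hardness of placement with an exact failure bound

For a given placement, the distribution of $S$ can be computed exactly in polynomial time by convolutions up the tree. We use this here and below.

**Proof of Theorem 4:** We reduce from deciding whether a graph on $\{1,\dots,g\}$ has a vertex cover of size $k\le g$. Put $s_u=u+2gu^2$ and $M=30g^3$, so that $0<s_u\le M/10$. For $u\ne v$, the sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.

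Create a machine of weight $2M+s_u$ for each vertex $u$, and one of weight $5M-s_u-s_v$ for each edge $uv$. Each machine's capacity equals its weight. Let $W=9M$ and $F=W-1$, and let $N$ be the total capacity minus $k$.

Two edge machines weigh more than $W$. Four vertex machines weigh less than $W$, and five weigh more. So a set of weight exactly $W$ contains exactly one edge machine, say $uv$. The rest of it weighs $4M+s_u+s_v$, and must consist of $u$ and $v$.

The adversary therefore destroys more than $F$ tasks exactly when some triple $\{u,v,uv\}$ is filled to capacity. A placement leaves at most $k$ machines unfilled, and any $k$ vertex machines can be left unfilled. Thus $F^*(W)\le F$ if and only if at most $k$ machines meet all the triples. Replacing edge machines by endpoints shows that this is equivalent to having a vertex cover of size $k$. All numbers are polynomial in $g$.

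For ProbFAP, put the machines under a root that never fails. Set $p_i=2^{-4nw_i}$ and $\theta=2^{-4nW}$. Without a cover, every placement has $\mathrm{Fail}(P)\ge\theta$. With a cover, $\mathrm{OPT}\le2^n2^{-4n(W+1)}$. Then $2^n\mathrm{OPT}<\theta$, and also $(1+\varepsilon)\mathrm{OPT}^{1-\varepsilon}<\theta$ for $\varepsilon=1/(4W+4)$. Either algorithm would decide the instance. □

## 3. Approximation schemes for HierProbFAP

We may assume that every node has at most two children, by inserting nodes that never fail and have unlimited capacity. This at most doubles $n$.

### 3.1 Monitors and the structure theorems

A *system* consists of such a tree, a vector $q$ of independent failure probabilities, and a fixed assignment $P$ of tasks to leaves. Its number of survivors is $S$.

**Definition 3.** An *$m$-state monitor* has a table at each node, and different nodes may have different tables. The table computes a state in $\{1,\dots,m\}$ from the states of the node's children and the node's own failure bit. An *$m$-state exponent* is a random variable $\lambda\ge0$ that is a function of the root state of an $m$-state monitor.

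Monitors can be run in parallel, which multiplies their numbers of states. Every exponent satisfies
$$\Pr[S\le t]\le\Pr[\lambda(S-t)\le0]\le\mathbb E e^{\lambda(t-S)}.\tag{1}$$

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $m$ and $D_0>0$ such that, for every system, integer $t$ and real $D\ge D_0$, some $m$-state exponent $\lambda\le4D$ satisfies*
$$\mathbb E e^{\lambda(t-S)}\le e^{\varepsilon D}\Pr[S\le t]+e^{-D}.$$

**Theorem 6.** *For all $\varepsilon,\gamma\in(0,1)$ there are $m$ and $A$ such that, for every system of availability at least $\gamma$ and every integer $t$, some $m$-state exponent $\lambda\le A$ satisfies*
$$\mathbb E e^{\lambda(t-S)}\le A\qquad\text{and}\qquad\Pr[\lambda(S-t)\le1]\le\Pr[S\le t]+\varepsilon .$$

We give the algorithm first and prove these theorems in Sections 4 and 5.

### 3.2 The dynamic program

Let $t=N-F-1$. Let $b$ be the total bit length of the $p_v$, so that every possible outcome has probability at least $2^{-b}$. For use in Section 6, we allow rational prices $\pi_v$ and call $\sum_v\pi_vP(v)$ the *cost* of $P$.

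**Lemma 1.** *Fix $m$ and $r$. In time polynomial in the input and a given bound $\lambda_{\max}$, one can compute a list of placements with the following property. Let $P^*$ be any placement, with $S^*$ survivors. Let $\lambda^*\le\lambda_{\max}$ be any $m$-state exponent, and put $Z^*=\lambda^*(S^*-t)$. Then some listed $P$ costs no more than $P^*$ and has an exponent $\lambda$ for which $Z=\lambda(S-t)$ satisfies*
$$e^{-1/r}\le\frac{\mathbb E e^{-\alpha Z}}{\mathbb E e^{-\alpha Z^*}}\le e^{1/r}\qquad\text{for }\alpha=\tfrac1r,\tfrac2r,\dots,1.\tag{2}$$

**Proof.** Let $\lambda_s$ be the value of $\lambda^*$ in root state $s$. Round each of the $mr$ numbers $\alpha\lambda_s$ down to a multiple of $\ln(1+1/(4rN))$. There are polynomially many possible tuples of rounded values, and we try them all. Below, $\mu$ ranges over the current tuple and $0$. Each $e^{-\mu}$ is rational.

A *partial solution* at $v$ consists of a monitor on the subtree of $v$ and an assignment of at most $N$ tasks that respects the capacities in that subtree. Let $S_v$ be the number of survivors in the subtree, taken on its own, and put
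$$M_v(s,\mu)=\mathbb E[e^{-\mu S_v};\ v\text{ has state }s].$$
At a leaf, we enumerate all partial solutions. If $v$ has children $u,u'$ and table $\phi$, then
$$M_v(s,\mu)=(1-p_v)\sum_{\phi(i,i',0)=s}M_u(i,\mu)M_{u'}(i',\mu)+p_v\sum_{\phi(i,i',1)=s}M_u(i,0)M_{u'}(i',0).$$
The case of one child is analogous.

The *signature* of a partial solution records its exact number of tasks. For each $M_v(s,\mu)$, it also records either that the value is zero, or the value rounded down to a power of $1+1/(2rn)$. Nonzero values lie in $[2^{-b}e^{-N\lambda_{\max}},1]$, so there are polynomially many signatures.

At each node, combine the children's stored solutions with every table, discard those that exceed the capacity or $N$, and store a cheapest solution for each signature. All arithmetic is on rationals of polynomial length. The list consists of the root solutions with $N$ tasks.

The recurrence has nonnegative coefficients and is linear in each child's values. Hence, by induction, a node whose subtree has $n_v$ nodes stores a solution that matches the restriction of $P^*$ and its monitor in three ways. It has the same number of tasks, it has no greater cost, and all its values $M_v$ agree within a factor $(1+1/(2rn))^{n_v}$.

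At the root this factor is at most $e^{1/(2r)}$. Undoing the rounding of $\alpha\lambda_s$ changes each side by a factor of at most $e^{1/(4r)}$. Give the stored monitor the values $\lambda_s$, multiply by $e^{\alpha\lambda_st}$, and sum over $s$ to get (2). □

**Lemma 2.** *For all $A,\delta>0$ there is an $r$ such that any real random variables satisfying (2) and $\mathbb E e^{-Z^*}\le A$ have $\Pr[Z\le0]\le\Pr[Z^*\le1]+\delta$.*

**Proof.** Suppose there is a counterexample $(Z_r,Z_r^*)$ for every $r$. Along a subsequence, the two laws converge vaguely to finite measures $\nu$ and $\nu^*$. Both $\mathbb Ee^{-Z_r}$ and $\mathbb Ee^{-Z_r^*}$ are at most $eA$. So expectations converge for every continuous $g$ with $g(z)/(1+e^{-z})\to0$ as $|z|\to\infty$.

This includes $g(z)=e^{-\alpha z}$ for $0<\alpha<1$, and by convexity the convergence is locally uniform in $\alpha$. By (2), the Laplace transforms of $\nu$ and $\nu^*$ agree on $(0,1)$, so $\nu=\nu^*$.

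Now let $g$ be $1$ on $(-\infty,0]$, $0$ on $[1,\infty)$, and linear in between. Then $\delta<\mathbb Eg(Z_r)-\mathbb Eg(Z_r^*)\to0$, a contradiction. □

### 3.3 Putting it together

**Proof of Theorem 1:** The algorithm evaluates every listed placement and returns the best.

(a) Take $m$ and $D_0$ from Theorem 5. Apply Lemma 1 with $r=1$ and $\lambda_{\max}=4(D_0+b+2)$. Let $P^*$ be any placement and $f=\mathrm{Fail}(P^*)$.

If $f>0$, use Theorem 5 with $D=\max(D_0,\ln(1/f))$. By (1) and (2), the list contains a placement $P$ of no greater cost with
$$\mathrm{Fail}(P)\le e\,(e^{\varepsilon D}f+e^{-D})\le K_\varepsilon f^{1-\varepsilon},\qquad K_\varepsilon=\lceil6e^{D_0}\rceil.\tag{3}$$
If $f=0$, use $D=D_0+b+2$. Then $\mathrm{Fail}(P)<2^{-b}$, so $\mathrm{Fail}(P)=0$ and the final bound in (3) still holds.

(b) Put $f_0=K_{\varepsilon/2}^{-2/\varepsilon}$. If $\mathrm{OPT}\le f_0$, part (a) with $\varepsilon/2$ gives $\mathrm{Fail}(P)\le\mathrm{OPT}^{1-\varepsilon}$.

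Otherwise, apply Theorem 6 to an optimal placement with error $\delta=\varepsilon f_0/2$, and take $r$ from Lemma 2. Lemma 1, with $\lambda_{\max}=A$, lists a placement with
$$\mathrm{Fail}(P)\le\Pr[Z\le0]\le\Pr[Z^*\le1]+\delta\le\mathrm{OPT}+2\delta\le(1+\varepsilon)\mathrm{OPT}.$$
The algorithm computes both lists, so it need not know which case holds. □

## 4. Rare outages: Proof of Theorem 5

We first find a set $B$ of nodes that rarely contains a failure, such that a constant exponent suffices when it contains none. We then handle failures in $B$ by an induction of bounded depth.

**Notation.** A *root path* is the set of ancestors of a node. A set is *closed* if it contains the ancestors of its members. We write $q(X)=\sum_{v\in X}q_v$, and $a_v$ for the sum of $q$ over the root path of $v$. The vector $q^\Gamma$ is $q$ with the nodes of $\Gamma$ made *safe*, meaning that their probabilities are set to zero. For a node $v$:

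- $R_v$ is the number of survivors in its subtree;
- $S_v$ is that number when failures of proper ancestors of $v$ are ignored;
- $S_{-v}=S-R_v$ is the number of survivors elsewhere, which depends only on failures outside the subtree.

Additional failures can only decrease these quantities. Harris's inequality [6] says that increasing events of independent bits are positively correlated. Applied to "an ancestor of $v$ fails" and "$S_{-v}\le t$", it gives
$$\Pr[S\le t]\ge\tfrac12\min(1,a_v)\Pr[S_{-v}\le t].\tag{4}$$

### 4.1 Three basic lemmas

**Definition 4.** Let $\nu\ge0$ be node weights and $\theta>0$. A *$(k,\theta)$-split* consists of a *core* $\Gamma$ and disjoint *groups* $G_1,\dots,G_k$. The core is a union of at most $k$ root paths, and each of its nodes is a proper ancestor of a node of positive weight. Each group is a union of components of $T-\Gamma$ and has weight at least $\theta$.

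**Lemma 3.** *Suppose $\nu$ has no $(k,\theta)$-split. Then there are no $k$ disjoint subtrees of weight at least $\theta$ each. Moreover, there are fewer than $k$ root paths, each ending at an ancestor of a node of positive weight, outside which the total weight is less than $4k\theta$.*

**Proof.** Call a node *heavy* if its subtree weighs at least $\theta$. Let $u_1,\dots,u_h$ be the heavy nodes with no heavy child. If $h\ge k$, the subtrees of $u_1,\dots,u_k$ form a split, with their proper ancestors as the core. So $h<k$, which gives the first claim.

Let $\Gamma$ consist of the proper ancestors of all the $u_i$. Apart from the subtrees of the $u_i$, each component of $T-\Gamma$ weighs less than $\theta$. These light components weigh less than $2k\theta$ in total, since otherwise greedy grouping gives a split. The proper descendants of each $u_i$ weigh less than $2\theta$. So the root paths of the $u_i$ are as required. □

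A split lets us move the threshold at a controlled cost in probability.

**Lemma 4.** *Let $X$ be a set of nodes with $q(X)\le\beta$ and $\Pr_q[R_v<Y]\le\beta$ for all $v\in X$. Suppose the restriction of $q$ to $X$ has a $(k,\theta)$-split with core $\Gamma$. Then, for $1\le j\le k$ and every $t$,*
$$\Pr\nolimits_{q^\Gamma}[S\le t+jY]\le2^k\theta^{-j}\Pr\nolimits_q[S\le t]+2^k(2\beta)^{k-j}.$$

**Proof.** Draw the set $\omega$ of failed nodes from $q^\Gamma$. Independently, pick $v_i\in X_i=X\cap G_i$ with probability proportional to $q_{v_i}$. Call $i$ *good* if no node of $X_i$ fails and $R_{v_i}\ge Y$.

Since $\Gamma$ is safe, the indices are good independently, and each is bad with probability at most $2\beta$. So fewer than $j$ are good with probability at most $2^k(2\beta)^{k-j}$.

Fix a set $J$ of $j$ indices. Consider the event that all of $J$ is good and $S\le t+jY$. Map $(\omega,(v_i)_{i\in J})$ to $\omega\cup\{v_i:i\in J\}$. On this event the map is injective, because $v_i$ is the only failed node of $X_i$ in the image.

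The image has $S\le t$, and its probability is at least $\theta^j$ times that of its preimage. So the event has probability at most $\theta^{-j}\Pr_{q^\Gamma}[S\le t]\le\theta^{-j}\Pr_q[S\le t]$. Sum over $J$. □

The ordinary Chernoff bound is nearly tight when each summand has a reasonable chance of being small.

**Lemma 5.** *Let $j\ge144$, $D\ge2j$ and $Y>0$. Let $S$ be a constant plus a finite sum of independent, nonnegative, finitely supported variables $S_u$, each with $\Pr[S_u\le Y]\ge e^{-D/j}$. For every $t$, some constant $\lambda\in[0,2D/(jY)]$ satisfies*
$$\mathbb Ee^{\lambda(t-S)}\le2e^{12D/\sqrt j}\Pr[S\le t+jY]+e^{-3D/2}.$$

**Proof.** For $\lambda$ in this range, let $Q$ be the product measure with density $e^{-\lambda S}/\mathbb Ee^{-\lambda S}$. Let $\mu$ and $\Delta$ be the mean and standard deviation of $S$ under $Q$. Put
$$W_u=-\lambda S_u-\ln\mathbb Ee^{-\lambda S_u},\qquad I=\sum_u\mathbb E_QW_u=-\lambda\mu-\ln\mathbb Ee^{-\lambda S}.$$
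The hypothesis gives $W_u\le3D/j$.

We have $w+e^{-w}-1\ge w^2/(2+\max(w,0))$ for all real $w$. Since $\mathbb E_Qe^{-W_u}=1$, it follows that $\mathbb E_QW_u^2\le(4D/j)\,\mathbb E_QW_u$. Hence $\lambda^2\Delta^2\le4DI/j$. In particular, $\lambda\Delta\le3D/\sqrt j$ whenever $I\le2D$.

Chebyshev's inequality gives $Q[|S-\mu|\le2\Delta]\ge3/4$. Changing the measure back,
$$\Pr[S\le\mu+2\Delta]\ge\tfrac34e^{-I-2\lambda\Delta}.\tag{5}$$
If $\mu+2\Delta\le t+jY$ at $\lambda=0$, then (5) shows that $\lambda=0$ works.

Otherwise, increase $\lambda$ until the first of three events: $\mu+2\Delta=t+jY$, or $I=2D$, or $\lambda jY=2D$. At that point $I\le2D$ and $\mu+2\Delta\ge t+jY$, so
$$\mathbb Ee^{\lambda(t-S)}=e^{-I+\lambda(t-\mu)}\le e^{-I+2\lambda\Delta-\lambda jY}.$$
In the first case, (5) bounds this by $\frac43e^{4\lambda\Delta}\Pr[S\le t+jY]$. In the other two, it is at most $e^{-2D+6D/\sqrt j}\le e^{-3D/2}$. □

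### 4.2 Setting aside the rare failures

For the rest of this section, $\varepsilon$ is fixed, $O(\cdot)$ hides constants depending only on $\varepsilon$, and $D$ is sufficiently large in terms of $\varepsilon$.

**Lemma 6.** *There is $c=c(\varepsilon)\in(0,1/10)$ such that, for every system and integer $t$, there are a closed set $B$ with $q(B)\le e^{-cD}$ and a constant $\lambda\in[0,4D]$ with*
$$\mathbb E_{q^B}\,e^{\lambda(t-S)}\le e^{\varepsilon D/2}\Pr\nolimits_q[S\le t]+2e^{-3D/2}.$$

**Proof.** Put $j=\lceil(100/\varepsilon)^2\rceil$, $c=\varepsilon/(10j)$, $H=e^{-2cD}$ and $k=j+\lceil2/c\rceil$.

*Choosing $B$.* The *key* $y_v$ is the least integer $y$ with $\Pr_q[R_v\le y]\ge2H$. Keys do not increase down the tree. Call $v$ *eligible* if $y_v\ge1$ and the sum of $q$ over its proper ancestors is less than $H$. The eligible nodes form a closed set, and each has $q_v<2H$.

An eligible node with $a_v\ge H$ is a *gate*. A gate has no eligible child. Give each gate the weight $\max(q_v,H)$, and each other eligible node the weight $q_v$.

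List the eligible nodes by nonincreasing key, with ancestors first in ties. Every prefix is then closed. Let $X$ be the shortest prefix whose weights have a $(k,H)$-split, and let $Y$ be the key of its last node. If there is no such prefix, let $X$ be the whole list and $Y=1/(2j)$.

Apply Lemma 3 to $X$ without its last node. It shows that $X$ contains at most $k$ gates. Every root path weighs less than $3H$, so it also shows that $X$ weighs less than $4kH+3(k-1)H+2H<7kH$.

Let $B$ be $X$ without its gates. Then $B$ is closed and $q(B)\le7kH\le e^{-cD}$.

*Raising the gates.* Obtain $\tilde q$ from $q$ by raising the probability of each gate in $X$ to its weight. Raising one gate $u$ increases $\Pr[S\le t]$ by at most $H\Pr[S_{-u}\le t]$. By (4), this at most triples it. Hence
$$\Pr\nolimits_{\tilde q}[S\le t]\le3^k\Pr\nolimits_q[S\le t].\tag{6}$$

*Moving the threshold.* We claim that
$$\Pr\nolimits_{\tilde q^B}[S\le t+jY]\le2^ke^{\varepsilon D/5}\Pr\nolimits_{\tilde q}[S\le t]+O(e^{-4D}).\tag{7}$$
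If there was no split, then $jY=1/2$, and (7) holds because $S$ and $t$ are integers.

Otherwise, every $v\in X$ has $y_v\ge Y$, so $\Pr_{\tilde q}[R_v<Y]\le2H+kH$. Apply Lemma 4 to $\tilde q$ with $\beta=7kH$, noting that $H^{-j}=e^{\varepsilon D/5}$ and $H^{k-j}\le e^{-4D}$. The core consists of proper ancestors of nodes of $X$, so it lies in $B$. Making the rest of $B$ safe only lowers the left side, which proves (7).

*Applying Lemma 5.* Under $\tilde q^B$, the variable $S$ is a constant plus the sum of the independent variables $S_u$, where $u$ ranges over the highest nodes outside $B$. We check that each has $\Pr[S_u\le Y]\ge H\ge e^{-D/j}$.

- If $u\in X$, then $u$ is a gate and fails with probability at least $H$.
- If $u\notin X$, the sum of $q$ over its proper ancestors is less than $H$. So either $y_u=0$ or $u$ comes later in the list, and in both cases $y_u\le Y$. The vectors $q$ and $\tilde q^B$ agree on its subtree, so $\Pr[S_u\le Y]\ge\Pr_q[R_u\le Y]-H\ge H$.

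Lemma 5 gives $\lambda\le2D/(jY)\le4D$. With (6) and (7),
$$\mathbb E_{q^B}e^{\lambda(t-S)}\le\mathbb E_{\tilde q^B}e^{\lambda(t-S)}\le2e^{0.12\varepsilon D}\Big(6^ke^{\varepsilon D/5}\Pr\nolimits_q[S\le t]+O(e^{-4D})\Big)+e^{-3D/2}.$$
For large $D$ this is at most the stated bound. □

### 4.3 The induction

**Proof of Theorem 5:** Take $c$ from Lemma 6, and put
$$\ell=\lceil2/c\rceil,\quad\eta=\frac{\varepsilon}{6\ell},\quad\beta=e^{-\eta D},\quad U_r=e^{\varepsilon D/2}\beta^{-3r},\quad V_r=e^{-rcD/2}.$$
We show, for $r=0,\dots,\ell$, that there is $m_r=O(1)$ such that every system and integer $t$ have an $m_r$-state exponent $\lambda\le4D$ with
$$\mathbb Ee^{\lambda(t-S)}\le U_r\Pr[S\le t]+V_r.\tag{8}$$
For $r=0$, take $\lambda=0$. The case $r=\ell$ gives the theorem.

Assume (8) for some $r<\ell$. Fix a system, let $f=\Pr_q[S\le t]$, and take $B$ from Lemma 6. We cover the sample space by $O(1)$ events $\mathcal E$. Each is recognized by an $O(1)$-state monitor and has its own $O(1)$-state exponent $\lambda_{\mathcal E}$. Run all these monitors in parallel, and use the exponent of the first event that occurs. Then $\mathbb Ee^{\lambda(t-S)}$ is at most the sum of the *contributions* $\mathbb E[e^{\lambda_{\mathcal E}(t-S)};\mathcal E]$.

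**Dividing $B$.** Now let $y_v$ be the least integer $y$ with $\Pr_q[R_v\le y]\ge\beta$, and list $B$ by nonincreasing $y_v$. Put $d=\lceil2/\eta\rceil$ and $k=1+\lceil4/\eta\rceil$. For $0\le i\le d$, let $X_i$ be the longest prefix on which $q$ has no $(k,\beta^i)$-split. Then $B=X_0\supseteq X_1\supseteq\dots\supseteq X_d$.

If $X_i\ne B$, adding the next node $v$ creates a split, and we put $Y_i=y_v$. Let $\Gamma$ be the union of the cores of these splits and of the paths that Lemma 3 gives for each $X_i$. Thus $\Gamma\subseteq B$ is a union of $O(1)$ root paths.

For $1\le i\le d$, define the *class* $J_i=X_{i-1}\setminus(X_i\cup\Gamma)$, and ignore empty classes. By Lemma 3, $q(J_i)\le4k\beta^{i-1}$. Every $v\in J_i$ has $y_v\le Y_i$. Lemma 4, applied with $j=1$ to $X_i$ and its next node, gives
$$q(J_i)\Pr\nolimits_{q^\Gamma}[S\le t+Y_i]\le O(\beta^{-1})f+O(e^{-4D}).\tag{9}$$

Divide each root path of $\Gamma$ into *segments*, where the $i$th segment, for $1\le i\le d$, holds its nodes with $\beta^i<a_v\le\beta^{i-1}$. The nodes of $B$ in no class and no segment form the *remainder*. They have total probability $O(\beta^d)=O(e^{-2D})$.

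**No failure in $B$, or a failure in the remainder.** For the first event, Lemma 6 gives a contribution of at most $e^{\varepsilon D/2}f+2e^{-3D/2}$. For the second, the exponent $0$ gives $O(e^{-2D})$.

**A failure in a given segment.** Let $u$ be the top of the segment. The sum of $q$ over the segment is at most $\min(a_u/\beta,e^{-cD})$. Apply (8) to the system in which the subtree of $u$ is safe and holds no tasks. Let the resulting monitor read all failure bits in that subtree as zero.

Its exponent and $S_{-u}$ are then jointly independent of the segment's failures, and $S\ge S_{-u}$. By (4), the contribution is at most
$$\min(a_u/\beta,e^{-cD})\big(U_r\Pr[S_{-u}\le t]+V_r\big)\le2\beta^{-1}U_rf+e^{-cD}V_r.$$

**No failure in $\Gamma$, and a failure in a given class $J_i$.** Apply (8) to $q^\Gamma$ with threshold $t+Y_i$. Let $\sigma$ be the root state of the resulting monitor, and $\lambda_s$ the exponent in state $s$.

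For $v\in J_i$, the subtree of $v$ avoids $\Gamma$, and $\Pr[S_v\le Y_i]\ge\beta-q(B)\ge\beta/2$. So some state $s_v$ satisfies
$$\Pr[S_v\le Y_i\text{ and }v\text{ has state }s_v]\ge\beta/(2m_r).$$
Let $\sigma^v$ be the root state when the state of $v$ is overwritten by $s_v$. Both $\sigma^v$ and $S_{-v}$ depend only on failures outside the subtree of $v$. Since $S\le S_{-v}+S_v$,
$$\mathbb E_{q^\Gamma}[e^{\lambda_s(t+Y_i-S)};\sigma=s]\ \ge\ \frac{\beta}{2m_r}\,\mathbb E_{q^\Gamma}[e^{\lambda_s(t-S_{-v})};\sigma^v=s].\tag{10}$$

Let $\mathcal E_s$ be the event that $\Gamma$ has no failure and some failed $v\in J_i$ has $\sigma^v=s$. Give it the exponent $\lambda_s$. These $m_r$ events cover the present case. A monitor recognizes them by carrying three items at each node: the original state, a flag for failures in $\Gamma$, and the set of states obtainable by overwriting one failed node of $J_i$ in the subtree.

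When $v$ fails, $S=S_{-v}$. A union bound over $v$, followed by (10), (8) and (9), bounds the total contribution of the events $\mathcal E_s$ by
$$\frac{2m_r}{\beta}\,q(J_i)\Big(U_r\Pr\nolimits_{q^\Gamma}[S\le t+Y_i]+V_r\Big)\le O(\beta^{-2})U_rf+O(\beta^{-1})\big(U_re^{-4D}+e^{-cD}V_r\big).$$

**Adding up.** Since $e^{\varepsilon D/2}\le U_r\le e^D$, all contributions together are at most
$$O(\beta^{-2})U_rf+O(\beta^{-1})\big(e^{-cD}V_r+e^{-3D/2}\big).$$
We have $\eta\le c/12$ and $V_{r+1}\ge e^{-(1+c/2)D}$. So for large $D$ the total is at most $U_{r+1}f+V_{r+1}$. □

## 5. Frequent outages: Proof of Theorem 6

All systems in this section have availability at least $\gamma$. Hence $a_v\le\ln(1/\gamma)$ for every $v$. Also $\mathbb ER_v\ge\gamma P(v)$ and $R_v\le P(v)$, so
$$\Pr[R_v\ge\gamma P(v)/2]\ge\gamma/2.\tag{11}$$
For a scale $\tau>0$, define weights $\nu_\tau(v)=q_v\min(1,P(v)/\tau)^2$. Put $\rho=\gamma^4/200$. The *excess* of an exponent is $\Pr[\lambda(S-t)\le1]-\Pr[S\le t]$.

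We use two standard inequalities.

- *Kolmogorov–Rogozin* [13]. Suppose each of $k$ independent variables puts mass at most $1-\rho$ on every closed interval of a given length. Then their sum puts mass at most $C/\sqrt{k\rho}$ on every such interval, where $C$ is absolute.
- *Efron–Stein* [14]. Suppose a function of independent bits with means $q_v$ changes by at most $d_v$ when bit $v$ flips. Then its variance is at most $\sum_vq_vd_v^2$.

We also use *$\eta$-blocks*. A list with nonnegative weights of total at most $\Lambda$ can be cut greedily into at most $\Lambda/\eta+1$ consecutive blocks, so that in each block the items after the first weigh at most $\eta$ in total.

### 5.1 A good scale after making a few paths safe

**Lemma 7.** *Let $G$ be a union of disjoint subtrees with $\nu_\tau(G)\ge1$. Let $S_G$ be its number of survivors when no node outside $G$ fails. Then $\Pr[|S_G-z|\le\rho\tau]\le1-\rho$ for every $z$.*

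**Proof.** Suppose not. Let $g(x)$ be $(x-z)/\tau$ truncated to $[-1,1]$, so that $\mathbb Eg(S_G)^2\le2\rho$. Put $d_v=\min(1,P(v)/\tau)$ and
$$\xi=\sum_{v\in G}d_v\,(q_v-\mathbf 1[v\text{ fails}]).$$
Then $\mathbb E\xi^2\le\nu_\tau(G)$. By Cauchy–Schwarz,
$$\mathbb E[g(S_G)\xi]\le\sqrt{2\rho\,\nu_\tau(G)}\le\gamma^2\nu_\tau(G)/10.$$
On the other hand,
$$\mathbb E[g(S_G)\xi]=\sum_{v\in G}d_vq_v\,\mathbb E[g(S_G)-g(S_G-R_v)].$$
Each difference is nonnegative. By (11), with probability at least $\gamma/2-\rho\ge\gamma/4$ we have both $|S_G-z|\le\tau/2$ and $R_v\ge\gamma P(v)/2$. The difference is then at least $\gamma d_v/2$. So $\mathbb E[g(S_G)\xi]\ge\gamma^2\nu_\tau(G)/8$, a contradiction. □

**Lemma 8.** *For every $\delta\in(0,1)$ there are $k,m,A$, depending only on $\delta$ and $\gamma$, with the following property. For every system and integer $t$, there is a union $\Gamma$ of at most $k$ root paths such that, under $q^\Gamma$, some $m$-state exponent $\lambda\le A$ has $\mathbb Ee^{\lambda(t-S)}\le A$ and excess at most $\delta$.*

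**Proof.** *The scale.* Choose $k$ with $C/\sqrt{k\rho}\le\delta/4$. Let $\tau$ be the least number in $\{\frac12,1,2,4,\dots\}$ for which $\nu_\tau$ has no $(k,1)$-split. By Lemma 3,
$$\nu_\tau(T)\le\Lambda:=4k+k\ln(1/\gamma).$$
If $\tau=1/2$, let $\Gamma$ be empty. Otherwise, let $\Gamma$ be the core of a $(k,1)$-split of $\nu_{\tau/2}$. From now on we work under $q^\Gamma$. We have
$$\Pr[t<S\le t+\rho\tau]\le\delta/4.\tag{12}$$
For $\tau=1/2$, the interval contains no integer. Otherwise, $S$ is the sum of the independent variables $S_{G_1},\dots,S_{G_k}$ and one further independent term. Then (12) follows from Lemma 7 at scale $\tau/2$ and the Kolmogorov–Rogozin inequality.

*Small subtrees.* Call $v$ *big* if $P(v)>\tau$. The big nodes form a closed set of total probability at most $\Lambda$. Let $X$ be the random set of failed big nodes that have no failed proper ancestor. For $h=\lceil4\Lambda/\delta\rceil$, Markov's inequality gives $\Pr[|X|>h]\le\delta/4$.

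Put $y_v=\mathbb E[R_v\mid\text{no big node fails}]$. Given the failure bits of the big nodes, the mean of $S$ is
$$\bar S=y_{\rm root}-\sum_{v\in X}y_v.$$
Under this conditioning, $S-\bar S$ is a sum of independent centered terms, one for each maximal non-big subtree with no failure above it. The terms are bounded in absolute value by $\tau$. By Efron–Stein, their total variance is at most $\Lambda\tau^2$.

Put $\kappa=2\sqrt{\Lambda/\delta}$. Then, conditionally on the big nodes,
$$\Pr[S>\bar S+\kappa\tau]\le\delta/4,\qquad\mathbb Ee^{(\bar S-S)/(\rho\tau)}\le\exp(\Lambda e^{1/\rho}).\tag{13}$$
The first bound is Chebyshev's. The second uses $\mathbb Ee^{\zeta/\rho}\le1+e^{1/\rho}\,\mathbb E\zeta^2$ for centered $\zeta\in[-1,1]$.

*Big failures.* Sort the big nodes by nonincreasing $y_v$, and weigh them by their failure probabilities. Cut them into $\eta$-blocks with $\eta=\delta/(4h^2\Lambda^h)$. Let $y_v^+\ge y_v$ be the value of the first node in the block of $v$.

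For any $z$, the nodes with $y_v\le z<y_v^+$ lie in one block and exclude its first node. Their total probability is therefore at most $\eta$. It follows that, for every $z$,
$$\Pr\Big[|X|\le h,\ \sum_{v\in X}y_v\le z<\sum_{v\in X}y_v^+\Big]\le\sum_{i=1}^hi\,\eta\Lambda^{i-1}\le\delta/4.\tag{14}$$
To see this, bound $\Pr[X=\{v_1,\dots,v_i\}]$ by the product of the nodes' probabilities. Replace $y$ by $y^+$ one coordinate at a time. The sum crosses $z$ at one of the $i$ coordinates. With the other nodes fixed, the possible nodes at that coordinate have total probability at most $\eta$.

*The exponent.* In each subtree, the monitor records the multiset of blocks of the highest failed big nodes, or records that there are more than $h$ of them. A failed big node replaces its children's records by its own block. The number of states depends only on $\delta$ and $\gamma$. Set
$$\lambda=\frac1{\rho\tau}\quad\text{if }|X|\le h\text{ and }y_{\rm root}-\sum_{v\in X}y_v^+\ge t-\kappa\tau,$$
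and $\lambda=0$ otherwise. Then $\lambda\le2/\rho$. When $\lambda>0$ we have $\bar S\ge t-\kappa\tau$, so (13) gives $\mathbb Ee^{\lambda(t-S)}\le1+\exp(\kappa/\rho+\Lambda e^{1/\rho})$.

Finally, suppose $S>t$ and $\lambda(S-t)\le1$. Then one of four events occurs: the event in (12), or $|X|>h$, or $S>\bar S+\kappa\tau$, or the event in (14) with $z=y_{\rm root}-t+\kappa\tau$. Each has probability at most $\delta/4$. □

### 5.2 Failures on the chosen paths

**Proof of Theorem 6:** Call $x$ *achievable* if the theorem holds for the given $\gamma$, with some $m$ and $A$, when $\varepsilon$ is replaced by $x$. The exponent $0$ shows that $1$ is achievable.

Put $\delta=\varepsilon/2$ and take $k$ from Lemma 8. We show that if $x\ge\delta$ is achievable, then so is
$$x-\gamma^k(x-\delta)+k\eta\qquad\text{for every }\eta>0.\tag{15}$$
The infimum of the achievable numbers is then at most $\delta$, which proves the theorem.

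Fix a system and $t$. Let $\Pi_1,\dots,\Pi_k$ be the root paths from Lemma 8, some possibly empty. For $v\in\Pi_1$, let $\mathcal S_v$ be the system in which the ancestors and the subtree of $v$ are safe, and that subtree holds no tasks. It has availability at least $\gamma$.

Let $f_v$ be the probability that $\mathcal S_v$ has at most $t$ survivors. This is the conditional probability of $S\le t$ when $v$ is the highest failed node of $\Pi_1$. It does not increase down the path.

Weigh each $v\in\Pi_1$ by the probability that it is the highest failed node, and cut the path from the top into $\eta$-blocks. A monitor can determine which block, if any, holds the highest failure. If it is the block with top node $u$, use the exponent of excess at most $x$ for $\mathcal S_u$, reading the bits in the subtree of $u$ as zero.

Given this event, the bits outside that subtree are distributed as in $\mathcal S_u$, and $S\ge S_{-u}$. So, conditionally,
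$$\mathbb Ee^{\lambda(t-S)}\le A,\qquad\Pr[\lambda(S-t)\le1]\le f_u+x.$$
Averaged over the blocks, $f_u$ exceeds the true conditional probability of $S\le t$ by at most $\eta\sum_{\rm blocks}(f_{\rm top}-f_{\rm bottom})\le\eta$.

If $\Pi_1$ has no failure, the conditional law is $q^{\Pi_1}$. We then treat $\Pi_2$ in the same way, and so on. With probability at least $\gamma^k$ no path has a failure, and in that case we use the exponent of Lemma 8, whose excess is at most $\delta$.

The combined exponent has excess at most (15). Its number of states, its values and $\mathbb Ee^{\lambda(t-S)}$ are bounded independently of the system and of $t$. □

## 6. Adversarial failures and online arrivals

**Proof of Theorem 2:** Let $M=\lceil(4n+2\log_2K_{\varepsilon/2}+2)/\varepsilon\rceil$. Set $p_v=2^{-\lceil Mw_v/W\rceil}$ if $w_v\le W$, and $p_v=0$ otherwise. Put $\theta=2^{-(1-\varepsilon)M-n}$.

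All nodes of a set of weight at most $(1-\varepsilon)W$ fail together with probability at least $\theta$. So a placement with $\mathrm{Fail}(P)<\theta$ loses at most $F$ tasks to any such set.

For $F=F^*(W)$, an optimal robust placement has an outage only if the failed set weighs more than $W$. Hence $\mathrm{OPT}\le2^{n-M}$. Theorem 1(a), with $\varepsilon/2$, then returns a placement with
$$\mathrm{Fail}(P)\le K_{\varepsilon/2}\,2^{n-(1-\varepsilon/2)M}<\theta.$$
Try $F=0,1,\dots,N$, and return the first placement found with $\mathrm{Fail}(P)<\theta$. □

**Proof of Theorem 3:** Delete subtrees of capacity zero, and start with all prices $\pi_v=1$. For job $i$, use capacities $\lfloor C_v/s_i\rfloor$ and cost $\sum_v\pi_vz_v(P)$, where $z_v(P)=s_iP(v)/C_v\le1$.

Compute the list from the proof of Theorem 1(a). Choose its cheapest member $P_i$ with outage probability at most $K_\varepsilon\rho_i^{1-\varepsilon}$. By (3), this member exists and costs no more than the promised placement $P_i^*$. Then multiply each $\pi_v$ by $1+z_v(P_i)/2$.

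The sum $\Phi=\sum_v\pi_v$ grows by half the cost of $P_i$. Prices only increase and $\sum_iz_v(P_i^*)\le1$, so the final sum satisfies $\Phi-n\le\Phi/2$. Thus every price is at most $2n$. Since $1+z/2\ge(3/2)^z$ on $[0,1]$, we get $\sum_iz_v(P_i)\le\log_{3/2}(2n)$. □

## 7. Conclusions and open problems

Hierarchical failures do not force an approximation algorithm to relax the number of tolerated losses. At any depth, a constant amount of information about the failures makes the Chernoff bound accurate on the logarithmic scale, and a dynamic program can search over that information.

Several questions remain. We do not know whether $K_\varepsilon$ can be replaced by $1+\varepsilon$ without the availability assumption, or whether the running time can be made polynomial in $\log N$. Our proof of Theorem 5 gives a tower-type number of states, and Lemma 2 gives no explicit bound, so the true dependence on $\varepsilon$ is open. Finally, the proofs rely on failure domains being nested. Power and network hierarchies that cross each other are not covered.
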